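# A Dichotomy for Symmetric and End-Marked Regular Notions of Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opacity requires that an observer of a discrete-event system is never certain of a secret. The standard notions of opacity for finite automata can be transformed to one another, with one anomaly: for a single observable event, initial-state opacity is NL-complete, while the other notions are coNP-complete. We ask what causes the anomaly and whether some notion behaves in yet another way. We consider *regular notions*, which specify secret and non-secret runs by regular, stutter-invariant conditions on state labels and may refer to a bounded number of instants. Suppose that such a notion is *symmetric* (it applies the same condition to secret and non-secret states) or *end-marked* (it singles out only the current instant). We show that it is then in NL over all alphabets, or equivalent to initial-state opacity, or equivalent to current-state opacity. The equivalences are logarithmic-space transformations that preserve the number of observable events, and it is decidable which case occurs. The assumption cannot be dropped: we construct a regular notion whose verification for a single observable event is, under the Exponential Time Hypothesis, neither in P nor coNP-hard.

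## 1 Introduction

A system is opaque if an intruder, who knows its model and sees some of its events, can always explain a secret run by a non-secret one [5]. Different meanings of "secret" give different notions. For systems modeled by finite automata, these include current-state (CSO), initial-state (ISO), initial-and-final-state (IFO), language-based (LBO), $K$-step ($K$-SO), and infinite-step opacity (INSO), as well as several strong variants [9, 10, 17].

The notions have so far been compared pair by pair. Wu and Lafortune [22] related CSO, ISO, IFO, and LBO. Balun and Masopust [1] completed the transformations among all six notions, taking care to preserve determinism and the number of observable events. They later avoided neutral states [2] and related strong to ordinary $K$-step opacity [3]. Conditional lower bounds for the six notions are given in [4].

The resulting picture is uniform except at one place. With at least two observable events, all six notions are PSpace-complete. With a single observable event, that is, when the intruder can only count, five of them are coNP-complete, but ISO is NL-complete [1].

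In this paper, we ask what distinguishes ISO, and whether a notion that has not been proposed yet could behave differently from both ISO and CSO. To make the question precise, we define *regular notions* of opacity and study two classes of them. *Symmetric* notions apply one condition both to the secret and to the non-secret states, as CSO, ISO, $K$-SO, and INSO do. *End-marked* notions may apply unrelated conditions, as the strong variants do, but they single out only the current instant. We show that every notion from either class is of one of the three types of Table 1, and that its type is computable.

| Type | One observable event | Shortest violation | Two or more observable events | Shortest violation | Examples |
|---|---|---|---|---|---|
| degenerate | in NL | $O(n)$ | in NL | $O(n)$ | |
| initial | NL-complete | $O(n^2)$ | PSpace-complete | $2^{\Theta(n)}$ | ISO; strong CSO, ISO, INSO |
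| current | coNP-complete | $2^{\Theta(\sqrt{n\log n})}$ | PSpace-complete | $2^{\Theta(n)}$ | CSO, $K$-SO, INSO; strong $K$-SO |

**Table 1.** The types of symmetric and end-marked regular notions. The notion, including $K$, is fixed. Lengths of violations are worst-case over systems with $n$ states.

The main point is the dichotomy for a single observable event. It has two applications. First, the transformations for a new notion from these classes need not be designed by hand: a finite test tells whether the notion is equivalent to ISO or to CSO. Second, it explains the anomaly. A symmetric notion is easy for one event precisely when waiting in a loop is as good as any other continuation (Section 4.3). The outcome is not always the expected one; for instance, strong current-state opacity is of initial type.

The dichotomy is not a consequence of regularity alone. In Section 5, we give a regular notion with one marked instant that is in NL for one observable event and coNP-complete for two. We then give a regular notion whose verification for one event takes quasi-polynomial time and, under the Exponential Time Hypothesis, does not take polynomial time.

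Our definition of a notion builds on the framework of Wintenberg et al. [21], from which we take state labels, specification automata, and an artificial first event. They use the framework to design algorithms, and we are not aware of an earlier classification of the notions by complexity. Universality was reduced to opacity by Cassez et al. [6], and proving hardness for a whole class of properties from universality is an idea of Hunt and Rosenkrantz [12]. Our last construction combines padding in the manner of Ladner [16] with the prime encoding of Stockmeyer and Meyer [19].

## 2 Preliminaries

A *discrete-event system* (DES) is a nondeterministic finite automaton (NFA) $G=(Q,\Sigma,\delta,I)$ with a nonempty set $\Sigma_o\subseteq\Sigma$ of observable events. The projection $P$ erases the other events. As in [1], a DES is *deterministic* if $|\delta(q,\sigma)|\le1$ for all $q$ and $\sigma$; it may have several initial states. Hardness refers to logarithmic-space reductions. We use the following facts.

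- **(F1)** Universality of NFAs is PSpace-complete over two letters and coNP-complete over one letter [19]. Over two letters, it remains PSpace-complete if all states are accepting [15].
- **(F2)** There are non-universal $n$-state NFAs whose shortest rejected string has length $2^{\Omega(n)}$ over two letters [8], and $2^{\Omega(\sqrt{n\log n})}$ over one letter. For the latter, accept $a^j$ if $j\not\equiv-1 \pmod p$ for some $p$ among the first primes.
- **(F3)** For an $N\times N$ Boolean matrix $B$, there is $p=2^{O(\sqrt{N\log N})}$ with $B^{t+p}=B^t$ for all $t\ge N^2$ [18]; see also [7].
- **(F4)** NL is closed under complement [13, 20]. Hence an NL algorithm may use NL tests as subroutines.

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$ [14].

## 3 Notions of Opacity

Let every state of a DES carry a label from a finite set $\Lambda$. A *run* is a path from an initial state. Its observable transitions cut it into segments, and the string of labels along a segment is an *epoch*. The *trace* of the run is the sequence $\gamma_1,\dots,\gamma_t\in\Lambda^+$ of its epochs. We fix an event $a\in\Sigma_o$ and define the *observation* of a run with event string $s$ as $aP(s)$, so that there is one event per epoch.

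Let $M$ be a finite set of *marks* containing the *blank* $\circ$. A *marking* is a string over $M$, and its non-blank marks point to the instants the intruder asks about. For a marking $\mu=m_1\cdots m_t$ and a trace $w=\gamma_1,\dots,\gamma_t$, we write $\mu\otimes w=m_1\gamma_1\cdots m_t\gamma_t$.

**Definition 1 (Regular notion).** A *regular notion* consists of $\Lambda$, $M$, and two regular languages $\Phi_S,\Phi_{NS}\subseteq(M\Lambda^+)^+$ such that

1. both are *stutter-invariant*: for every label $\lambda$, a string $x\lambda y$ belongs to the language if and only if $x\lambda\lambda y$ does;
2. for some $k$, none of their strings has more than $k$ non-blank marks.

Condition 1 says that an unobservable step that keeps the label is irrelevant.

**Definition 2 (Opacity).** A *query* is a pair $(o,\mu)$ of an observation and a marking of the same length. A run with observation $o$ and trace $w$ *raises* the query if $\mu\otimes w\in\Phi_S$, and *covers* it if $\mu\otimes w\in\Phi_{NS}$. A *violation* is a query that some run raises and no run covers. The system is *opaque* if it has no violation.

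For a single observable event, we identify a query with its marking. We denote by $f_\ell(n)$ the maximum length of a shortest violation over all non-opaque systems with $n$ states and $\ell$ observable events, or $0$ if there is no such system.

**Definition 3.** A regular notion is *symmetric* if $\Lambda=\Lambda_0\times\Lambda_0$ and there is a regular stutter-invariant language $\Phi\subseteq(M\Lambda_0^+)^+$ such that $\Phi_S$ tests $\Phi$ on the first components of the labels and $\Phi_{NS}$ tests $\Phi$ on the second components. It is *end-marked* if, in the strings of $\Phi_S\cup\Phi_{NS}$, only the last mark can be non-blank.

**Example 1.** For $\Lambda_0=\{0,1\}$, a labeling is a choice of two arbitrary sets $Q_S,Q_{NS}\subseteq Q$, as in [1]. The following choices of $\Phi$ give symmetric notions.

- CSO: $M=\{\circ\}$ and the last label is 1.
- ISO: $M=\{\circ\}$ and the first label is 1.
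- INSO: $M=\{\circ,\bullet\}$, exactly one epoch is marked by $\bullet$, and it contains the label 1.
- $K$-SO: as INSO, with at most $K$ epochs after the marked one.

In LBO and IFO, a part of the specification belongs to the input. These two notions are equivalent to CSO by [22].

**Example 2.** Label every state as secret or non-secret, and let $M=\{\circ\}$. For strong CSO, strong ISO [10], and strong INSO [17], the language $\Phi_S$ says that the last, the first, or some label, respectively, is secret, and $\Phi_{NS}$ says that no label is secret. For strong $K$-SO [3, 9], $\Phi_S$ is always true and $\Phi_{NS}$ says that the last $K+1$ epochs contain no secret label. These notions are end-marked. So is every finite conjunction of end-marked notions, since the last mark can select the conjunct.

## 4 Classification

Throughout this section the notion is fixed, and constants may depend on it.

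### 4.1 Epoch automata

We first remove unobservable events. Replace $\Phi_S$ by $\Phi_S\Lambda^*$ and $\Phi_{NS}$ by $\Phi_{NS}\Lambda^*$, and, for a symmetric notion, $\Phi$ by $\Phi\Lambda_0^*$. Since a prefix of a run is a run, this changes neither the raised nor the covered queries. It also preserves the conditions of Definitions 1 and 3.

Call two epochs *equivalent* if they are syntactically equivalent for both languages, and let $\Gamma$ be a finite set containing a representative of every class. For a symmetric notion, we choose representatives $\Gamma_0\subseteq\Lambda_0^+$ for $\Phi$ and take $\Gamma=\Gamma_0\times\Gamma_0$. Here a pair stands for the epoch obtained by padding the shorter component with copies of its last label, which is harmless by stutter-invariance.

An *epoch automaton* is an NFA over $\Sigma_o\times\Gamma$ with one initial state, all of whose outgoing transitions carry the event $a$. By its *paths*, we mean the paths from the initial state. Each has an observation and a trace, so Definition 2 applies to epoch automata and to sets of their paths.

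**Lemma 1.** *The following conversions preserve the observable events, the raised queries, and the covered queries.*

*(a) An $n$-state DES can be converted to an epoch automaton with $n+1$ states whose transitions are decidable in NL.*

*(b) An $N$-state epoch automaton can be converted, in logarithmic space, to a DES with $O(N)$ states.*

*(c) A DES can be converted, in logarithmic space, to a deterministic DES.*

*Proof.* (a) Put a transition $(p,(\sigma,\gamma),q)$ if some $p'\in\delta(p,\sigma)$ has an unobservable path to $q$ whose epoch is equivalent to $\gamma$. Do the same for a new initial state, with $\sigma=a$ and $p'\in I$.

(b) For every $\gamma\in\Gamma$ and every state $q$, create a *block* $[\gamma,q]$, which is a chain of states labeled by $\gamma$ and linked by an unobservable event. For every transition $(p,(\sigma,\gamma),q)$, lead $\sigma$-transitions from the ends of all blocks $[\gamma',p]$ to the beginning of $[\gamma,q]$. If $p$ is initial, make the beginning of $[\gamma,q]$ initial. Runs that stop at the end of a block correspond to paths. Any other run can be extended to the end of its block, and it then still raises and covers all the queries it did before.

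(c) Replace every transition $(p,\sigma,q)$ by $(p,u,p')$ and $(p',\sigma,q)$, where $u$ is a new unobservable event and $p'$ is a new state with the label of $p$. Traces change only by stuttering. ∎

**Lemma 2.** *For every regular notion, verification is in PSpace and $f_\ell(n)=2^{O(n)}$. For a single observable event, verification is in coNP and $f_1(n)=2^{O(\sqrt{n\log n})}$. If $f_1$ is polynomially bounded, then verification for a single observable event is in NL.*

*Proof.* The products of the epoch automaton with automata for $\Phi_S$ and $\Phi_{NS}$ are NFAs with $O(n)$ states that accept the raised and the covered queries. Opacity is the inclusion of their languages, which gives the first claim.

For one event, a violation consists of at most $k$ non-blank marks and $k+1$ blank factors. Applying (F3) to the blank transitions of the union of the two NFAs bounds the blank factors of a shortest violation. We can guess their lengths in binary and check the guess by matrix squaring.

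If $f_1$ is polynomially bounded, the candidate markings can be enumerated in logarithmic space and tested using (F4). ∎

### 4.2 Switches

All our lower bounds come from one gadget. Let $H$ be an epoch automaton in which some transitions are declared *switchable*, in such a way that no path takes switchable transitions more than once. For $B\subseteq\Sigma_o^*$, let $H\setminus B$ be the set of paths that do not take a switchable transition immediately after an observation from $B$.

**Definition 4.** For $r\in\{1,2\}$, the automaton $H$ is an *$r$-switch* if it has $r$ observable events, it is opaque, and there are strings $y\ne\varepsilon$ and $y'$ and distinct strings $z_1,\dots,z_r$ of the same positive length such that $H\setminus B$ is not opaque for any nonempty $B\subseteq y\{z_1,\dots,z_r\}^*y'$.

**Lemma 3.** *If a notion has a 1-switch, then its verification for one observable event is coNP-hard and $f_1(n)=2^{\Omega(\sqrt{n\log n})}$. If it has a 2-switch, then its verification is PSpace-hard for two observable events and NL-hard for one, and $f_2(n)=2^{\Omega(n)}$.*

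*Proof.* Given an NFA $\mathcal A$ over $\{1,\dots,r\}$, let
$$B=\{\,y z_{i_1}\cdots z_{i_j}y' \mid i_1\cdots i_j\notin L(\mathcal A)\,\}.$$
The complement of $B$ is the union of a fixed regular language and the encoded language $L(\mathcal A)$. It is therefore accepted by a complete NFA $\mathcal B$ with linearly many states.

Run $H$ in parallel with $\mathcal B$, and allow a switchable transition only when $\mathcal B$ is in an accepting state. A path needs this permission at most once, so the paths of the product project exactly onto $H\setminus B$. Hence the product is opaque if and only if $\mathcal A$ is universal. Moreover, every violation is longer than the shortest string of $B$, because up to that length no path of $H$ is removed. Now (F1), (F2), and Lemma 1(b) give all the claims except NL-hardness.

For NL-hardness, let $(o,\mu)$ be a violation of $H\setminus\{yy'\}$. Restrict $H$ to the prefixes of $o$ by a product construction, and rename all events to $a$. The result is opaque, and it ceases to be opaque when the switchable transitions taken after $|yy'|$ steps are deleted. Convert it to a DES by Lemma 1(b).

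Given a directed graph with nodes $s$ and $t$, replace every transition $(p,a,q)$ that stems from those switchable transitions by an unobservable copy of the graph, all of whose nodes have the label of $p$. The copy is entered unobservably from $p$ at $s$, and it is left from $t$ to $q$ under $a$. By stutter-invariance, the DES is opaque if and only if $t$ is reachable from $s$. ∎

We build 2-switches by the following *folding*. Consider a graph with layers $X_0,\dots,X_t$, where $|X_0|=1$, whose edges join consecutive layers and are labeled by $\Gamma$. Suppose that $X_i=X_j$ for some $1\le i<j<t$ and that some edges into $X_t$ are switchable. Repeating the segment from $i$ to $j$ if necessary, we may assume that $L=j-i\ge2$. Let $z_1=a^L$, $z_2=aba^{L-2}$, and $z_3=ba^{L-1}$. The folded automaton consists of

- the layers $X_0,\dots,X_i$, read under $y=a^i$;
- two copies of $X_i,\dots,X_j$, closed into loops at $X_i$ and read under $z_1$ and $z_2$;
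- a copy of $X_i,\dots,X_t$, attached at $X_i$ and read under $y'a$, where $y'=z_3a^{t-j-1}$.

The paths with an observation $yz_{i_1}\cdots z_{i_m}y'a$ are the complete paths of the layered graph with the segment taken $m+1$ times. Only their last transitions can be switchable.

### 4.3 Symmetric notions

Let $\mathcal D$ be the minimal complete DFA for $\Phi$ over $M\times\Gamma_0$. For $w\in\Gamma_0^*$, we write $p\cdot w$ for the state reached from $p$ by reading $w$ with blank marks. Every path of an epoch automaton has a *secret trace* and a *non-secret trace*, formed by the first and the second components.

#### 4.3.1 The case of a single observable event

Consider the following condition, which is decidable by reachability in $\mathcal D\times\mathcal D\times\mathcal D$.

> **(S1)** There are a state $p$, a marking $\mu\neq\varepsilon$, traces $w,w'\in\Gamma_0^{|\mu|}$, and $x\in\Gamma_0^*$ such that $\mu\otimes w$ is accepted from $p$, $\mu\otimes w'$ is rejected from $p$, and $p\cdot w'x=p$.

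If (S1) fails, then waiting does no harm: whatever some continuation achieves from $p$ is achieved by every continuation of the same length that follows a loop at $p$.

**Theorem 1.** *A symmetric notion satisfying (S1) has a 1-switch. If it does not satisfy (S1), then $f_1(n)=O(n)$.*

*Proof.* Assume (S1), let $v=w'x$, and let $\nu\otimes u$ lead $\mathcal D$ to $p$. Appending $v$ if necessary, we have $u\ne\varepsilon$. Let $H$ consist of a path spelling $(u,u)$, a cycle spelling $(v,v)$ at its end, and two dead-end paths that leave from the same state and spell $(w,w')$ and $(w,w)$. The first transition of the path spelling $(w,w)$ is switchable. Every secret trace of $H$ is also a non-secret trace, so $H$ is opaque.

Let $y=a^{|u|}$, $z_1=a^{|v|}$, and $y'=\varepsilon$, and suppose that $yz_1^j\in B$. The marking $\nu\circ^{j|v|}\mu$ is raised by the path spelling $(uv^jw,\,uv^jw')$. Paths that left the cycle in an earlier round are too short for this marking. Since $w'$ is a prefix of $v$, every path of $H\setminus B$ of the required length has the non-secret trace $uv^jw'$. The marking is thus not covered, and $H$ is a 1-switch.

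Now assume that (S1) fails. Let $H$ be an epoch automaton with one event, let $N$ be the number of states of $H\times\mathcal D$, and let $c$ be the factorial of the number of states of $\mathcal D$. We claim that
$$\text{if $H$ covers $\alpha\circ^t\beta$ and $t\ge N$, then $H$ covers $\alpha\circ^{t+c}\beta$.}\tag{1}$$

Take a covering path and run $\mathcal D$ on its marked non-secret trace. A state of $H\times\mathcal D$ repeats within the factor $\circ^t$. Hence the trace is $uvw$ with $|u|=|\alpha|+i$ for some $i<t$, where $v\neq\varepsilon$ is read on a cycle of $H$ and on a blank cycle of $\mathcal D$ at a state $p$. A shortest blank cycle at $p$ has length dividing $c$, so $p\cdot v_0=p$ for some $v_0\in\Gamma_0^c$.

For $\mu=\circ^{t-i+c}\beta$, the string $\mu\otimes v_0vw$ is accepted from $p$. Let $w'$ be the prefix of $v^\omega$ of length $|\mu|$. It extends to a loop at $p$, and so, as (S1) fails, $\mu\otimes w'$ is accepted from $p$ as well. But $uw'$ is a non-secret trace of $H$, which proves (1).

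Suppose that a shortest violation has the form $\alpha\circ^t\beta$ with $t\ge N+Nc$. On a path that raises it, two of the positions $0,c,\dots,Nc$ of the factor $\circ^t$ carry the same state of $H\times\mathcal D$, where $\mathcal D$ now reads the secret trace. Hence $\alpha\circ^{t-jc}\beta$ is raised for some $1\le j\le N$. By minimality it is covered, and applying (1) $j$ times yields a contradiction. A shortest violation therefore has length at most $k+(k+1)N(c+1)$. ∎

**Example 3.** The notions CSO, $K$-SO, and INSO satisfy (S1) with $p$ the initial state, $w=1$, $w'=0$, and $x=\varepsilon$. Here $\mu=\circ$ for CSO and $\mu=\bullet$ for the other two. For ISO, every state of $\mathcal D$ that lies on a cycle is a sink, so (S1) fails.

#### 4.3.2 The case of several observable events

The next condition says that a regular language is infinite, and is thus decidable.

> **(S2)** There are arbitrarily long $\mu,w,w'$ with $\mu\otimes w\in\Phi$ and $\mu\otimes w'\notin\Phi$.

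**Theorem 2.** *A symmetric notion satisfying (S2) has a 2-switch. If it does not satisfy (S2), then its violations have bounded length and its verification is in NL.*

*Proof.* Take a long triple as in (S2), of length $t$. Since $\mu$ has at most $k$ non-blank marks, there are $1\le i<j<t$ such that $\mu$ is blank at the positions $i+1,\dots,j$ and the computations of $\mathcal D$ on $\mu\otimes w$ and on $\mu\otimes w'$ both loop on this segment.

Form a layered graph of two strands with a common start, spelling $(w,w')$ and $(w,w)$. Make the last edge of the second strand switchable, and fold the graph. The result is opaque, because the secret trace of any path is the non-secret trace of a path with the same observation on the second strand. If $o\in B$, then only the first strand can produce the observation $oa$. This path raises the correspondingly pumped marking and does not cover it.

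If (S2) fails, every sufficiently long path covers all the queries it raises. It remains to test polynomially many queries of bounded length, using (F4). ∎

### 4.4 End-marked notions

The gadget of Theorem 1 is opaque because its secret traces can be reused as non-secret ones. Without symmetry, a path added to cover one query may raise another, and we have to work with sets of paths.

For $m\in M$, let $S_m$ and $N_m$ be the sets of traces in $\Gamma^+$ that, with the marking $\circ\cdots\circ m$, belong to $\Phi_S$ and $\Phi_{NS}$, respectively. Let $\mathcal D$ be a complete DFA over $\Gamma$, with initial state $d_0$, that recognizes each of these languages with a suitable set of accepting states. Let $c$ be the number of subsets of its state set.

A set $R$ of states is *good* if, for every $m$, it contains an accepting state for $N_m$ whenever it contains one for $S_m$. The set $\{d_0\}$ is good, and *a union of good sets is good*. A system is opaque if and only if, for every observation, the states of $\mathcal D$ reached by the traces with this observation form a good set.

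A *walk* is a sequence of sets $R_0,R_1,\dots$ with $R_{i+1}\subseteq R_i\cdot\Gamma$. It is *good* if all its sets are good. The *graph of a walk* has the sets as layers, and a $\gamma$-edge from $d\in R_i$ to $d\cdot\gamma$ whenever $d\cdot\gamma\in R_{i+1}$. Every vertex of this graph is reachable from the first layer.

#### 4.4.1 The case of a single observable event

> **(E1)** There are a set $Z$ and a number $1\le e\le c$ such that
>
> (a) there is a good walk from $\{d_0\}$ to $Z$, and a good walk of length $e$ from $Z$ to $Z$;
>
> (b) there is a walk $Z=Z_0,\dots,Z_L=Z$ that is not good, with $e\mid L$ and $Z_s\subseteq F_s$ for all $s$. Here $F_s$ is the union of the last sets of all good walks from $Z$ whose length is congruent to $s$ modulo $e$.

The condition is decidable by reachability in the graph of pairs consisting of a set and a residue modulo $e$.

**Theorem 3.** *An end-marked notion satisfying (E1) has a 1-switch. If it does not satisfy (E1), then $f_1(n)=O(n^2)$.*

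*Proof.* Assume (E1). Let $E_s$ be the union of the last sets of the good walks from $Z$ of length exactly $s$. Then $E_0=Z,E_1,\dots$ is a good walk. Prepending the closed walk of (a) shows that $E_s\subseteq E_{s+e}$, so there is $h$ with $E_s=F_s$ for all $s\ge h$. Repeating the walk of (b), we may assume that $Z_{s^*}$ is not good for some $s^*$ with $h<s^*<L$.

The *backbone* of $H$ is the graph of the following walk. It goes from $\{d_0\}$ to $Z$ by the good walk of (a), and then takes the good closed walk $L/e$ times, arriving at $Z$ at some time $t_0$. It ends with the walk of (b), whose last layer is identified with its first.

A *branch* is a copy of the graph of $E_0,\dots,E_{L+h}$, attached by identifying $E_0$ with a layer equal to $Z$. We attach one branch at time $t_0-L$ and one at the layer $Z_0$. The transitions from $E_0$ to $E_1$ in the second branch are switchable.

Before time $t_0$, the reached set is a union of good sets. At time $t_0+jL+s$ with $0\le s<L$, it is the union of

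- the set $Z_s$ of the backbone,
- the set $E_s$ of the branch entered at time $t_0+jL$, and
- if $s\le h$, the set $E_{L+s}$ of the branch entered $L$ steps earlier.

All of them are subsets of $F_s$, and one of them equals $F_s$. As $F_s$ is good, $H$ is opaque. If the branch may not be entered at time $t_0+jL$, then the set reached at time $t_0+jL+s^*$ is $Z_{s^*}$. Hence $H$ is a 1-switch with $y=a^{t_0}$, $z_1=a^L$, and $y'=\varepsilon$.

For the second claim, let $H$ be a non-opaque epoch automaton with one event, and let $H\times\mathcal D$ have $N$ states. Let $R_t$ be the set of states of $\mathcal D$ reached by the paths of length $t$. These sets form a walk, which is periodic from $t=N^2$ on by (F3). Suppose that $R_t$ is good for all $t\le N^2+c+Nc$. We show that (E1) holds.

Choose $N^2\le i<i+e\le N^2+c$ with $R_i=R_{i+e}$, and let $Z=R_i$. Then (a) holds. Let $L$ be a common multiple of $e$ and the period, so large that the walk $R_i,\dots,R_{i+L}$ is not good.

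Consider $d\in R_{i+s}$ and a path of length $i+s$ that reaches it. If $s\ge Ne$, the path visits the same state of $H\times\mathcal D$ at two of the times $i,i+e,\dots,i+Ne$, and we cut out the part between them. Eventually we obtain $d\in R_{i+s'}$ with $0\le s'<Ne$ and $s'\equiv s\pmod e$. The walk $R_i,\dots,R_{i+s'}$ is good, so $d\in F_s$. This proves (b). ∎

#### 4.4.2 The case of several observable events

The last condition is again decidable by reachability.

> **(E2)** There are a good walk $\{d_0\}=R_0,\dots,R_t$ with $t\ge c+2$ and a state $d\in R_t$ such that $\{d\}$ is not good.

**Theorem 4.** *An end-marked notion satisfying (E2) has a 2-switch. If it does not satisfy (E2), then $f_\ell(n)=O(n)$ for all $\ell$ and its verification is in NL.*

*Proof.* Assume (E2). Then $R_i=R_j$ for some $1\le i<j<t$. In the graph of the walk, make the edges into $R_t\setminus\{d\}$ switchable, and fold the graph. Every observation reaches a union of layers, which is good. If $o\in B$, then $oa$ reaches only $d$. We thus have a 2-switch.

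Assume that (E2) fails. Call a path *exposed* if it has length at least $c+2$ and reaches a state $d$ such that $\{d\}$ is not good. If an exposed path exists, then there is one of length $O(n)$. The sets reached by the prefixes of its observation form a walk, which cannot be good, so there is a violation of length $O(n)$. If no exposed path exists, every observation of length at least $c+2$ reaches a union of good singletons.

Thus, a system is opaque if and only if it has no exposed path and no violation of length at most $c+1$. Both conditions can be tested in NL. ∎

### 4.5 Transformations

We call a symmetric notion *degenerate* if it fails (S2), *of current type* if it satisfies (S1), and *of initial type* otherwise. For end-marked notions, we use (E2) and (E1) in the same way.

**Theorem 5.** *Every symmetric or end-marked regular notion is of exactly one of the following types, and its type is computable.*

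1. *Degenerate: verification is in NL, and $f_\ell(n)=O(n)$ for all $\ell$.*
2. *Initial: verification for one observable event is NL-complete, and $f_1(n)=O(n^2)$.*
3. *Current: verification for one observable event is coNP-complete, and $f_1(n)=2^{\Theta(\sqrt{n\log n})}$.*

*In cases 2 and 3, verification for $\ell\ge2$ observable events is PSpace-complete, and $f_\ell(n)=2^{\Theta(n)}$. The hardness results hold for deterministic DESs.*

*Proof.* If (S1) or (E1) holds, then $f_1$ is superpolynomial by Theorems 1 and 3 and Lemma 3. Since $f_2\ge f_1$, Theorems 2 and 4 show that the notion is not degenerate. The types are therefore exclusive, and notions of both initial and current type have a 2-switch. The bounds follow from Theorems 1–4 and Lemmas 2 and 3, and determinism is obtained by Lemma 1(c). All four conditions are decidable. ∎

**Corollary 1.** *Every notion of initial type can be transformed to ISO and back, and every notion of current type to CSO and back. The transformations use logarithmic space, preserve the number of observable events, and produce deterministic DESs. Unless P = NP, no polynomial-time transformation that preserves the number of observable events leads from a notion of current type to a notion of initial type.*

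*Proof.* By Example 3, CSO is of current type and ISO is not. ISO satisfies (S2), so it is of initial type. Two notions of the same type are complete for the same class for one event, and for PSpace for more events. In the latter case, we reduce to two events and add unused ones. The last claim follows from the case of one event. ∎

**Example 4.** Strong CSO, strong ISO, and strong INSO are of initial type. With one event, the covered lengths form an initial segment of the positive integers. This segment either contains all of them or has $O(n)$ elements, and hence $f_1(n)=O(n)$. To see that the notions are not degenerate, take the union of a secret initial state having self-loops under all events and an automaton without secret states. Each of the notions then asks whether the latter generates all strings. This is PSpace-hard by (F1), and NL $\ne$ PSpace.

Strong $K$-SO, in contrast, is of current type for every $K$. For each of the first few primes $p$, take a cycle of $(K+1)p$ observable transitions whose first state is initial and whose last state is its only secret state. The shortest violation has length $K+1$ times the product of the primes, so $f_1$ is superpolynomial.

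## 5 Notions Outside the Classification

The conditions in this section depend only on the first label of each epoch. They are therefore stutter-invariant, and we may take $\Gamma=\Lambda$.

The bound on the number of marks is clearly needed. Without it, we could let $\Phi$ say that every mark equals the label that follows it. For one event, this symmetric notion asks whether every secret trace is a non-secret trace, which is PSpace-hard by (F1). We now show that the assumption of Theorem 5 is needed as well.

### 5.1 A notion with one marked instant

Let $\Lambda=\{0,1,2,3\}$, and let $\mu_{x,y}=\circ^{x-1}\bullet\circ^{y}$ for $x,y\ge1$. The trace $0^x1^{y-1}2$ raises $\mu_{x,y}$ unless $x=y=1$. The trace $0^x1^{y-1}233$ covers $\mu_{x+1,y+1}$. Nothing else is raised or covered. This defines a regular notion with $k=1$.

**Theorem 6.** *Verification of this notion is in NL for one observable event and coNP-complete for two.*

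*Proof.* Call a path with the trace $0^x1^{y-1}2$ an $(x,y)$-path. Its query can be covered only by an extension of an $(x-1,y-1)$-path. By induction, an $(x,y)$-path with $x\ne y$ implies a violation of length at most $x+y$.

Suppose that an $N$-state epoch automaton has an $(x,y)$-path with $\max(x,y)>N$. By removing cycles, we bring the larger number into $(N,2N]$ and the other into $[1,N]$, which gives a violation of length at most $3N$. If there is no such path, all raised queries have length at most $2N$. Hence $f_\ell(n)=O(n)$, which gives membership in coNP and, by Lemma 2, in NL for one event.

For hardness, let $\psi$ be a formula in disjunctive normal form with $v$ variables. For $1\le x<v$, generate the trace $0^x1^{x-1}233$ under all observations. Generate $0^v1^{v-1}233$ under the observations whose events $2,\dots,v+1$ encode an assignment satisfying $\psi$. Finally, generate $0^{v+1}1^v2$ under all observations. The resulting system is opaque if and only if $\psi$ is a tautology. ∎

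### 5.2 A notion of intermediate complexity

We design a notion that forces every long covering path to be periodic, with a period from the set
$$\Delta=\{2^mr\mid m\ge1,\ 1\le r\le m^8\}.$$
The factor $2^m$ serves as padding. The paths that check periodicity are themselves subject to the check; otherwise, they would form a switch.

A binary string splits into *cells* $0^{d-1}1$ and trailing zeros. A *pair* consists of two consecutive cells, and it is *initial* if they are the first two. A pair with lengths $(d,d')$ is *legal* if $d'\in\Delta$ and

- $d\le d'$ if the pair is initial,
- $d=d'$ otherwise.

Legality is decidable in logarithmic space, and deterministic two-way multihead automata recognize all such languages [11]. Hence there is a deterministic automaton $\mathcal M$ with $h$ heads, and with one start state for each of the two kinds of pairs, that reaches an *alarm* state on a pair if and only if the pair is illegal. We let the heads sense the ends of the cells. We assume that the state records the kind of the pair and the cell in which each head lies.

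Consider a configuration $C$ of $\mathcal M$ on a pair placed at the end of the positions $1,\dots,t$. Its *code* is the marking of length $t$ that indicates the first positions of the two cells, the positions of the heads, and, at position $t$, the state. A code has at most $h+3$ non-blank marks.

A label consists of a *tag* and one bit on each of the *tracks* $0,\dots,h$. A tag is a state of $\mathcal M$ or one of the symbols `ask` and `tell`. A trace of length $t$ *shows* $C$ if

- track 0 ends with the pair of $C$;
- the first tag is the state of $C$, and this state correctly records the kind of that pair and the cells of the heads;
- for $1\le i\le h$, track $i$ has a 1 at the position of head $i$;
- unless the pair is initial, every track has a 1 in each of the two cells.

The notion is given by three rules, all of which are regular.

1. If some track ends with a pair, the trace raises the code of the start configuration on this pair.
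2. If the trace shows $C$ and $C$ is not in an alarm state, the trace covers the code of $C$. It also raises the code of the successor of $C$, if there is one.
3. The trace raises the blank marking if its last tag is `ask`. It covers the blank marking if its first tag is `tell` and track 0 ends with a pair.

**Theorem 7.** *For a single observable event, this notion can be verified in quasi-polynomial time. Under ETH, its verification is neither in P nor coNP-hard.*

*Proof.* **Upper bound.** Let $H$ be an epoch automaton with $N$ states. Call $H$ *legal* if all pairs on all tracks of its traces are legal.

If $H$ is not legal, then it is not opaque. Indeed, rule 1 raises the start configuration on an illegal pair. If $H$ were opaque, rule 2 would raise all subsequent configurations, including one in an alarm state, which cannot be covered.

If $H$ is legal, every cell of a pair has length at most $N$. A longer second cell could be pumped, whereas $\Delta$ has density zero and contains no infinite arithmetic progression; and the first cell is not longer than the second. We can thus test legality in polynomial time, by searching for a pair that has a cell longer than $N$ and for an illegal pair of short cells.

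Assume from now on that $H$ is legal. Let $L$ be the least common multiple of $\Delta\cap[1,N]$. Then $L\le N\cdot\mathrm{lcm}(1,\dots,\lfloor\log_2^8N\rfloor)=2^{O(\log^8N)}$. We claim that
$$\text{if $H$ covers $\mu$ and $|\mu|\ge4N$, then $H$ covers $\circ^{jL}\mu$ for all $j$.}\tag{2}$$

Let $\pi$ be a covering path. Call track 0 *relevant*, and call all tracks relevant if $\mu$ is not blank. The last pair on track 0 is not initial, since $|\mu|>2N$. Hence every relevant track has at least two cells, and it has a 1 among the last $N$ positions.

Write $\pi=\pi_1\pi_2\pi_3$, where $\pi_2$ is a nonempty cycle and $2N\le|\pi_1|<|\pi_1\pi_2|\le3N$. The first two cells of a relevant track, of lengths $d$ and $d'$, lie within $\pi_1$, and the track has a 1 within $\pi_3$. All pairs on the paths $\pi_1\pi_2^i\pi_3$ are legal. Therefore, along the infinite path $\pi_1\pi_2^\omega$, the track reads $0^{d-1}1(0^{d'-1}1)^\omega$. Along $\pi$, it agrees with this sequence up to its last 1.

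Since $d'$ divides $L$, the prefix of $\pi_1\pi_2^\omega$ of length $|\mu|+jL$ has a 1 on a relevant track at position $s+jL$ whenever $\pi$ has a 1 there at position $s$. Its track 0 ends with the shifted pair, and its first tag is that of $\pi$. It thus covers $\circ^{jL}\mu$, which proves (2).

The non-blank marks of a raised marking lie within its last $2N$ positions. Let $N'=O(N)$ be the number of states of an NFA for the raised markings. Suppose that a shortest violation has length at least $4N+N'L$. This NFA repeats a state at two of the times $0,L,\dots,N'L$, so the violation is $\circ^{jL}\mu$ for some $j\ge1$ and a raised marking $\mu$ with $|\mu|\ge4N$. By minimality, $\mu$ is covered, contrary to (2).

It therefore suffices to test all markings shorter than $4N+N'L$ with at most $h+3$ non-blank marks, which takes quasi-polynomial time. If the problem were coNP-hard, 3-SAT would be solvable in quasi-polynomial time, contradicting ETH.

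**Lower bound.** Let $\psi$ be a 3-CNF formula with a sufficiently large number $v$ of variables. An integer $s$ encodes the assignment in which variable $i$ is true if and only if the $i$th prime divides $s$. Whether $s$ falsifies a clause depends only on $s$ modulo a product $r\le v^4$ of at most three primes. We obtain polynomially many residue classes $g\bmod r$, with $1\le g\le r\le v^4$, that contain all integers $s>v^4$ if and only if $\psi$ is unsatisfiable.

Let $m=\lceil\sqrt v\,\rceil$, so that $d=2^mr\in\Delta$ for each modulus $r$. We take the union of the following components.

- A path followed by a cycle, with all bits zero, that has the tag `ask` exactly at the positions $2^ms$ with $s>v^4$, and `tell` elsewhere.
- For each class $g\bmod r$, a cycle of length $d=2^mr$ with the tag `tell`. Its track 0 has ones at the positions $2^mg+jd$, $j\ge0$, and its other tracks are zero.
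- For each such $d$, each $1\le\varphi\le d$, and each configuration $C$ that $\mathcal M$ reaches on the initial pair $(\varphi,d)$ or on the non-initial pair $(d,d)$, a cycle of length $d$ tagged with the state of $C$. Its track 0 has ones at the positions $\varphi+jd$, $j\ge0$. Its track $i$ has ones at the positions congruent modulo $d$ to the position of head $i$, when $C$ is placed on a pair of track 0 of the appropriate kind.

Every nonzero track has period $d$ and its first 1 within the first $d$ positions, so all pairs are legal. Consider a cycle from the third item. A cell contains at most one 1 of each of its tracks. The cycle therefore shows $C$ on every pair of the appropriate kind, and it shows nothing else. No such $C$ is in an alarm state. Consequently, all codes raised by rules 1 and 2 are covered.

The blank marking of length $2^ms$, for $s>v^4$, is covered if and only if $s$ belongs to one of the classes. The system is thus opaque if and only if $\psi$ is unsatisfiable. As $h$ is a constant, the system can be constructed in time $2^{O(\sqrt v)}$. Polynomial-time verification would therefore contradict ETH. ∎

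## 6 Conclusions

We showed that, up to logarithmic-space transformations preserving the number of observable events, ISO and CSO are the only non-degenerate notions among the symmetric and the end-marked regular notions of opacity. A finite test determines which of the two a given notion is equivalent to. For arbitrary regular notions, the dichotomy for a single observable event fails under ETH.

The notion witnessing the failure marks several instants. We leave open whether the dichotomy for a single observable event holds for all regular notions with one marked instant, and whether the quadratic bound of Theorem 3 can be made linear.
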